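# The Optimal Delay Exponent of Asynchronous Non-blocking Networks with Static Traffic Classes and Light Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Burst Limiting Shaper (BLS) is attractive for AFDX because it handles traffic by class and never idles a link while a frame waits. We determine what any mechanism of this kind can guarantee over many hops. The flows are fixed and unicast, cross at most $H$ ports, load each port to at most $u<1$, and have a Bandwidth Allocation Gap (BAG) of at most $T$. At each port, each flow is statically mapped to one of $K$ FIFO queues. Let $\Lambda=\ln\frac1{1-u}$, with $u$ fixed and $H\to\infty$.

First, for every $K$, we construct a feed-forward network in which every non-blocking scheduler using local information and unsynchronized clocks has worst-case delay at least $T\exp((2-o(1))\sqrt{\Lambda H})$. Secondly, when the individual flow rates are small enough and $K/\sqrt H\to\infty$, static priority with hop-dependent classes attains this exponent in every topology. Thirdly, for such light flows, $\Theta(\sqrt H)$ classes are necessary and sufficient for a non-blocking network to have any topology-independent delay bound. Finally, with a common clock and $O(H)$ classes, a non-blocking scheduler delivers light flows within $2T/(1-u)$.

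**Table 1. Notations**

| Symbol | Meaning |
|---|---|
| $H$, $K$ | Maximum number of ports on a route; number of queues per port |
| $MFS_f$, $BAG_f$ | Maximum frame size and minimum frame spacing of flow $f$ |
| $r_f$, $\eta$ | Rate $MFS_f/BAG_f$; upper bound on all rates |
| $T$ | Largest BAG |
| $u$, $\Lambda$ | Upper bound on port utilization; $\Lambda=\ln\frac1{1-u}$ |
| $\rho_c$, $R_c$ | Rate of class $c$ at a port; $R_c=1-\sum_{k<c}\rho_k$ |

## 1 Introduction

Avionics and industrial networks carry far more flows than a port has queues, so they schedule traffic by class. Finzi, Mifdaoui, Frances and Lochin [1] extend AFDX with several classes and several BLS per port, and derive multi-hop delay bounds. One reason they prefer the BLS to the Credit-Based Shaper is that it is non-blocking. They also observe that this property makes it behave as a scheduler, since it cannot smooth a class that is alone on the link.

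This raises a question about the whole approach. Queueing makes flows bursty, and bursty flows delay other flows downstream. Per-flow queues stop this cascade, and so do regulators that block frames. Can enough classes and a good non-blocking scheduler stop it too?

We answer this question for fixed unicast flows that are statically mapped to FIFO queues. Our contributions are three-fold.

(i) **A lower bound for all asynchronous non-blocking schedulers.** For any number of classes, some feed-forward network forces a delay of $T\exp((2-o(1))\sqrt{\Lambda H})$, which exceeds every polynomial in $H$ (Theorem 1). Each switch may know the whole configuration and use unlimited memory and frame headers, but it observes only the frames that reach it.

(ii) **A matching upper bound.** For flows with small enough rates, Non-Preemptive Static Priority (NP-SP) with a suitable class table attains the same exponent, including the constant 2, in every topology (Theorem 2). It needs only slightly more than $\sqrt H$ classes. With at most $\sqrt{uH}/16$ classes, no non-blocking scheduler has a topology-independent bound (Theorem 3).

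(iii) **The role of each assumption.** If two link rates are allowed, the delay remains superpolynomial with separate queues per input link, a setting in which blocking regulators achieve $uHT$ (Corollary 3). A common clock removes the obstruction for light flows (Theorem 4).

The main results are asymptotic in $H$, and the lower-bound networks are very large. They describe how an architecture scales and do not replace the analysis of a given aircraft configuration.

Section 2 reviews related work and Section 3 recalls the Network Calculus tools. Section 4 defines the model, Section 5 presents the timing analysis, and Section 6 applies it to three architectures. The longer proofs are in the appendices.

## 2 Background and Related Work

### 2.1 Burst Limiting Shaper

A BLS gives a class two priorities and a credit that starts at zero. The credit rises while the class transmits and otherwise falls toward zero. The class is demoted at an upper threshold and promoted at a lower one. A demoted class still transmits when no class of higher priority is waiting, so the port never idles with a backlog. Delay analyses of given BLS configurations appear in [1, 2].

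### 2.2 Existing Worst-case Timing Analyses of Class-based Networks

**One class.** Charny and Le Boudec [3] bound the delay of FIFO networks when $u<1/(H-1)$, and show that no topology-independent bound exists at larger utilizations. Their construction delays a flow repeatedly until it becomes a burst, then uses such bursts to delay other flows. Our lower bounds build on this idea. Andrews [4] shows that FIFO can be unstable at arbitrarily low load.

**Several classes.** Wang et al. [5] raise the admissible utilization through flexible static priority assignments. Zhang, Duan and Hou [6] do so with timestamp-ordered queues. The recent tutorial [7] gives latency models for the main standardized TSN mechanisms. These works analyze specific schedulers.

**Adversarial routes.** Exponential lower bounds are known for several greedy policies [8] and for priority rules that keep no time information [9]. There the adversary chooses the routes during the execution. Here the flows are known when the tables are configured, and Theorem 2 shows that the answer is then subexponential.

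**Mechanisms with linear delay.** Delay linear in $H$ is obtained with per-flow queues [10], with blocking time frames [11], or with the interleaved regulators of the Urgency-Based Scheduler (UBS) [12, 13].

We know of no earlier superpolynomial lower bound that covers all asynchronous non-blocking schedulers with arbitrarily many classes. Nor do we know of an earlier subexponential, topology-independent bound for such a scheduler at fixed load.

## 3 Network Calculus Framework

Traffic has *arrival curve* $b+\rho\tau$ if at most $b+\rho\tau$ data arrive in any closed interval of length $\tau$ [14]. If the frames of flow $f$ reach a port at most $J$ after their emission, then $f$ has there the arrival curve

$$r_f\,(T+J+\tau).\tag{1}$$

We need the classical NP-SP bound with a finite time horizon, so that it applies to cyclic networks.

**Lemma 1 (NP-SP delay bound).** *Consider an NP-SP port of rate 1, with class 0 highest, frame sizes at most $\ell$, and $\sum_k\rho_k<1$. A class-$c$ frame arrives at time $t$. Suppose that, up to time $t+D$, each class $k\le c$ has arrival curve $b_k+\rho_k\tau$. If $R_cD\ge\ell+\sum_{k\le c}b_k$, the frame leaves by $t+D$.*

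*Proof.* Suppose it does not. Let $s\le t$ be the start of the current period during which the port holds frames of classes at most $c$. In $[s,t+D]$ the port works only on at most one lower-priority frame, on class-$c$ arrivals of $[s,t]$, and on higher-priority arrivals of $[s,t+D]$. It does not finish this work, so

$$t+D-s<\ell+\sum_{k\le c}b_k+\rho_c(t-s)+(1-R_c)(t+D-s).$$

Since $\rho_c\le R_c$, this contradicts the hypothesis. ∎

## 4 System Model

### 4.1 Network model

A network is a finite set of output ports of rate 1, grouped into switches. A frame reaches its next port when its transmission ends. Buffers are unlimited and constant latencies are ignored.

**Definition 1 (Design).** A *$K$-class design* consists of:

- a static table that assigns each flow, at each port it crosses, to one of $K$ FIFO queues;
- a scheduler that chooses the queue whose first frame is transmitted next, without preemption.

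Both may be tailored to the network and its flows. The design is *non-blocking* if a port never idles while one of its queues is non-empty.

**Definition 2 (Asynchronous design).** Each switch has a clock with the correct rate and an arbitrary offset. A design is *asynchronous* if, measured on that clock, what a switch does up to any instant is determined by the frames it has received up to that instant and their arrival dates.

The actions of a switch include ordering simultaneous arrivals and writing header fields. Memory, computation and header contents are unrestricted. Switches communicate only through the data frames.

### 4.2 Traffic model

A flow $f$ follows a fixed sequence of at most $H$ distinct ports. It emits frames of size at most $MFS_f$, at least $BAG_f$ apart, and may stay silent. Frames initially carry only their flow identifier. Every execution starts from an empty network.

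An *$(H,u,\eta)$-network* is one in which the rates sum to at most $u$ at every port and every rate is at most $\eta$. We speak of *light flows* when $\eta$ is small enough in terms of $H$ and $u$.

The *worst-case delay* of a design is the supremum of the end-to-end frame delay over all emissions and, for asynchronous designs, over all clock offsets. Throughout, $u\in(0,1)$ is fixed, and implied constants depend only on $u$.

## 5 Worst-case Timing Analysis

We first bound all asynchronous non-blocking designs from below, then give a design that meets the bound, and finally discuss the number of classes.

### 5.1 Lower Bound on End-to-End Delay

**Theorem 1 (Lower bound for asynchronous non-blocking designs).** *Let $H$ be large enough in terms of $u$. For every $K$ and every $\eta>0$, there is a feed-forward $(H,u,\eta)$-network in which every asynchronous non-blocking $K$-class design has worst-case delay at least*

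$$T\exp\left(2\sqrt{\Lambda H}-O(H^{1/4}\ln H)\right).$$

*All its flows have the same frame size and the same BAG.*

*Sketch of proof.* The complete proof is in Appendix A. For each flow and each hop, we measure the longest time for which the upstream network can be made to hold the flow and then release it as one compact burst.

At a port, we place one victim flow at the back of each queue, behind bursts of the other flows. In some queue these bursts finish last. The victim of that queue has waited throughout, and a non-blocking port must then release it almost at once.

This forces the holding times to satisfy a demand inequality, whatever the scheduler does. A potential function turns that inequality into the stated growth rate.

### 5.2 End-to-End Delay Bounds with Staggered Priorities

Fix an integer $G\ge1$ and let $h=\lceil H/G\rceil$. A *staggered table* gives each flow a group $g_f\in\{0,\dots,G-1\}$ and, at its hop $j\in\{0,\dots,H-1\}$, the class

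$$g_f+\lfloor j/h\rfloor .$$

Flows thus start at different priorities and lose one level every $h$ hops. The table uses at most $2G-1$ classes.

**Theorem 2 (Delay bound of staggered NP-SP).** *Suppose that*

$$\gamma:=\frac\Lambda G+\sqrt{\frac{\Lambda h}{G}}<1\qquad\text{and}\qquad\eta\le\frac{(1-u)\Lambda^2}{12\,G^3H}.$$

*Then every $(H,u,\eta)$-network, with or without cyclic dependencies, has a staggered table under which NP-SP has worst-case delay at most*

$$T\,\frac{G^2}{(1-u)\Lambda^2}\,(1-\gamma)^{-2G}.$$

*Sketch of proof.* The complete proof is in Appendix B. We choose the groups so that, at every port, each class takes at most a fraction $\Lambda/G$ of the capacity left by higher priorities. Per-hop bounds that grow geometrically with the class index are then consistent with Lemma 1.

To combine the two theorems, define the best guarantee available for light flows:

$$\mathrm{Opt}(H,u,K)=\lim_{\eta\to0}\ \sup_{(H,u,\eta)\text{-networks}}\ \inf_{\text{designs}}\ \frac{\text{worst-case delay}}{T}.$$

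The infimum is over asynchronous non-blocking $K$-class designs.

**Corollary 1 (Optimal delay exponent).** *Let $H\to\infty$. If $K/\sqrt H\to\infty$, then*

$$\ln \mathrm{Opt}(H,u,K)=(2+o(1))\sqrt{H\ln\frac1{1-u}}.$$

*If only $K\ge3\sqrt{\Lambda H}$, then $\ln\mathrm{Opt}(H,u,K)=\Theta(\sqrt H)$.*

*Proof.* Theorem 1 gives both lower bounds. For the first upper bound, choose $G\le K/2$ with $G/\sqrt H\to\infty$ and $G=o(H)$. Then $\gamma=(1+o(1))\sqrt{\Lambda H}/G\to0$, and Theorem 2 applies. For the second, take $G=\lfloor\frac32\sqrt{\Lambda H}\rfloor$, for which $\gamma\to2/3$. ∎

### 5.3 Discussion: how many classes are needed?

Corollary 1 shows that classes far beyond $\sqrt H$ do not improve the exponent. Below that order, the guarantee disappears altogether.

**Theorem 3 (No bound with too few classes).** *Let $K\le\sqrt{uH}/16$. For every $M$ and every $\eta>0$, there is an $(H,u,\eta)$-network, possibly with cyclic dependencies, in which every non-blocking $K$-class design has worst-case delay greater than $MT$. This holds even for synchronized or centralized schedulers.*

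*Sketch of proof.* The complete proof is in Appendix C. We activate only one queue per port, so a non-blocking scheduler has no choice to make. To keep delays bounded, the table must move most flows from queues with small delays to queues with larger ones. On a sparse random network, $K$ choices per hop are too few for this.

For light flows and fixed $u$, a topology-independent bound therefore requires $\Theta(\sqrt H)$ classes. We have not optimized the constants.

## 6 Performance Analysis

### 6.1 Use-case 1: multiple BLS

**Corollary 2 (Networks with multiple BLS).** *The lower bound of Theorem 1 holds for the $K$-class output ports of [1], with any number of BLS and any choice, per port, of tables, priorities, thresholds and reserved bandwidths.*

*Proof.* These ports are non-blocking. Their credits stay at zero until the first frame arrives, and afterwards depend only on the arrivals at the port. They are therefore asynchronous designs. ∎

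With $G=H$, Theorem 2 gives delay $T\exp(2\sqrt{\Lambda H}+O(\ln H))$ with every shaper disabled. Hence, for light flows and $K\ge2H-1$, the BLS can improve the best guarantee over all topologies by a factor of at most $\exp(O(H^{1/4}\ln H))$. The same holds for Deficit Round Robin and class-based fair queueing. This is compatible with the gains reported in [1] on particular configurations.

### 6.2 Use-case 2: queues per input link, and comparison with UBS

UBS keeps separate queues for each input link. A fair comparison must offer these to non-blocking designs too.

**Corollary 3 (Queues per input link).** *Let each port have $K$ FIFO queues per input link, with static tables. For every $K$, there is a feed-forward network with two link rates, at most $H$ hops and utilization at most $u$, in which every asynchronous non-blocking design has worst-case delay at least $T\exp((\sqrt2-o(1))\sqrt{\Lambda H})$.*

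*Proof.* Take the network of Appendix A with $\lfloor H/2\rfloor$ stages. It has unit frames and $m$ flows per port. Replace each port by a port of rate $2m$, followed by a relay switch with one input and one port of rate 1. The slow port has only $K$ queues.

The frames of each flow reach the fast port at least one time unit apart. Its busy periods therefore last at most $1/2$.

Give each relay the clock offset of the switch that feeds it. A switch and its relays then act as one asynchronous switch that holds each frame for less than one time unit before queueing it. Appendix A allows such holding. ∎

In contrast, a minimal interleaved regulator that restores the input constraints of a FIFO system does not increase that system's worst-case delay [13]. With one regulator per input link restoring the BAGs, and one output queue, each hop costs at most $uT$. On the network of Corollary 3, blocking thus reduces a superpolynomial delay to $uHT$.

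### 6.3 Use-case 3: priority switching with a common clock

Theorem 1 is false without asynchrony. The design below combines the offset technique of [15, 16] with time-driven priorities [17], while keeping static classes and never idling.

**Theorem 4 (Synchronized non-blocking design).** *Let $K=\lceil2uH/(1-u)\rceil$, and let $\eta$ be small enough in terms of $H$ and $u$. If all switches share a clock, every $(H,u,\eta)$-network has a non-blocking $K$-class design with worst-case delay at most $2T/(1-u)$.*

*Proof.* Put $D=2T/(1-u)$ and $w=D/(K+H)$. During window $k$, the interval $[kw,(k+1)w)$, every port gives top priority to queue $k\bmod K$. It serves any other queue when that one is empty.

Flow $f$ uses queue $(g_f+j)\bmod K$ at hop $j\in\{0,\dots,H-1\}$. By Lemma 4 in Appendix B, applied to uniform groups, we can choose the $g_f$ so that every queue has rate at most $\rho=u/K+2H\eta$. We have $(K+H)u/K\le(1+u)/2$ and $\frac{1+u}2(T+D)<D$. Hence, for small $\eta$,

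$$\eta T+\rho(T+D)\le w.\tag{2}$$

For a frame of $f$, let $n$ be the first window with $n\equiv g_f \pmod K$ that starts at or after its emission. Call the frame *due* at hop $j$ in window $n+j$. Its last due window ends less than $D$ after its emission.

We show by induction on $k$ that every frame due at a port in window $k$ has left it by the end of that window. By the induction hypothesis, at time $kw$ these frames have all reached the port, and every frame still present there has age at most $D$. So queue $k\bmod K$ holds at most $\rho(T+D)$ data. A transmission in progress lasts at most $\eta T$. By (2), all these data leave within the window. ∎

## 7 Conclusion

For light unicast flows in static FIFO classes, and with $K/\sqrt H\to\infty$, the best delay that an asynchronous non-blocking design can guarantee in all topologies is $T\exp((2+o(1))\sqrt{\Lambda H})$. Staggered static priorities attain this exponent, and no arrangement of BLS improves it. Any topology-independent bound requires order $\sqrt H$ classes.

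A polynomial guarantee requires leaving this model, for instance through per-flow queues, blocking regulators or a common clock. Our lower bounds do not address queue assignments that change from frame to frame, feedback between switches, or switches of bounded degree.

## Appendix A. Proof of Theorem 1

### A.1 Network and holding times

All frames have size 1 and all BAGs equal a large integer $T$. Let $m=\lfloor uT\rfloor$. The flows are the words $f\in\{1,\dots,m\}^H$, and each crosses stages $1,\dots,H$ in order.

- Two flows share their stage-$i$ port when they agree outside coordinate $i$.
- They share their stage-$i$ switch when they agree outside coordinates $i-1$ and $i$.

This butterfly is a feed-forward $(H,u,1/T)$-network.

Fix an integer $M\ge1$ and suppose that some asynchronous non-blocking $K$-class design has worst-case delay at most $MT$. For Corollary 3, we also let a switch hold each frame for up to one time unit before queueing it. Define

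$$\Delta_i=i\,\big(K(M+2)+2\big),\qquad E=2\Delta_H+2KM+3.$$

These constants do not depend on $T$, and we take $T>EH$. We use the following flushing property.

**(F)** *If from time $t$ on a port transmits frames of at most $K$ flows, then every frame queued there by time $t$ leaves by $t+K(M+2)$.*

Indeed, a frame transmitted during $[t,t+T]$ was emitted in $[t-MT,t+T]$. Each flow has at most $M+2$ such frames, the port does not idle, and $K(M+2)<T$.

Let $C_i(f)$ be the set of flows that agree with $f$ in all coordinates after $i$. A *scenario for $(f,i)$* specifies the emissions of these flows and the clock offsets of their switches in stages up to $i$. No other flow crosses those switches, so the scenario determines when the frames of $f$ leave stage $i$. Shifting emissions and clocks together shifts these times by the same amount.

For the $m$ flows $g$ of a stage-$i$ port, the sets $C_{i-1}(g)$ are disjoint and use disjoint switches before stage $i$. Moreover, $g$ is the only flow of $C_{i-1}(g)$ that crosses this port. Their scenarios can therefore be shifted independently and combined, with any offset for the stage-$i$ switch.

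**Definition 3 (Dam).** Flow $f$ has a *dam of depth $J$* at stage $i$, where $J\ge0$ is an integer, if some scenario for $(f,i)$ has the following two properties:

- $f$ emits at times $0,T,2T,\dots$;
- its frame emitted at time $s$ leaves stage $i$ within $[J,\ \max(s,J)+\Delta_i]$.

Leaving stage 0 means being emitted. To *release the dam at time $t$* is to shift its scenario by $t-J$.

Let $J_i(f)$ be the largest depth. Then $J_0(f)=0$ and $J_i(f)\le MT$. A dam at stage $i-1$ is also a dam at stage $i$: keep the other flows of the port silent and apply (F). Hence $J_i(f)$ exists and $J_i(f)\ge J_{i-1}(f)$.

We also need to stop a flow.

**(S)** *Release a stage-$i$ dam of depth $J$ at time 0, and delete the frames of $f$ emitted after a time $\sigma\ge\Delta_i$. The remaining $1+\lfloor(J+\sigma)/T\rfloor$ frames leave stage $i$ within $[0,\sigma+\Delta_i]$.*

To see this, let $s$ be the last remaining emission time. Before the deletion, the remaining frames all left by $\max(s,0)+\Delta_i$. This is earlier than the first deleted emission $s+T$, because $T>\Delta_i$ and $s+T>\sigma$. By causality, their departures are unchanged.

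### A.2 Demand and potential lemmas

The next inequality has the form of the classical deadline schedulability condition [18]. Here it constrains the depths of dams, which can be reused at the next stage.

**Lemma 2 (Demand inequality).** *At a stage-$i$ port, write $x_f=J_{i-1}(f)$ and $d_f=J_i(f)-J_{i-1}(f)$ for its flows. For every $W\ge0$,*

$$\sum_{f:\ d_f\le W}\max(T,\ x_f+W-d_f)\le T(W+E).\tag{3}$$

*Proof.* Let $\Delta=\Delta_{i-1}$. In each non-empty class $c$, choose a flow $v_c$ with the smallest $d_f$, and call this value $d_c$. A class is *active* if $d_c\le W$. In an active class, $v_c$ is the *victim* and the other flows are *blockers*. Combine the following scenarios.

- For a blocker $g$ of class $c$, release its deepest stage-$(i-1)$ dam at time 0 and stop it at $W-d_c+\Delta$. By (S), its frames are queued within $[0,\ W-d_c+2\Delta+1]$. Their number $n_g$ is at least $\max(1,(x_g+W-d_g)/T)$.
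- For a victim $v_c$, release its deepest stage-$(i-1)$ dam at time $t_c=W-d_c+2\Delta+2$. All its frames are queued behind all blocker frames of its class.
- The flows of inactive classes are silent.

We claim that $\sum_g n_g<W+2\Delta+3$. Suppose not. Then the last blocker frame leaves at a time $\tau\ge W+2\Delta+3$. Let $c$ be its class and let $v=v_c$, so that $\tau\ge t_c+d_v+1$.

Every frame of $v$ leaves after $\tau$, since the queue is FIFO. After $\tau$, only victims use the port. By (F), the frame of $v$ emitted at time $s$ leaves by

$$\max(s,\tau)+\Delta+1+K(M+2).$$

The first emission of $v$ is at time $t_c-x_v$. So $v$ has a stage-$i$ dam of depth

$$\lfloor\tau-t_c+x_v\rfloor\ge x_v+d_v+1=J_i(v)+1,$$

where the rounding costs the one remaining unit of $\Delta_i$. This contradicts maximality and proves the claim.

Every flow with $d_f\le W$ is a blocker or a victim. If $W\le MT$, each of the at most $K$ victims contributes at most $2MT$ to (3), so the claim gives (3). For $W\ge MT$, all flows are in the sum, and its slope in $W$ is at most $m\le T$. Thus (3) continues to hold. ∎

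**Lemma 3 (Potential inequality).** *Let $0<a<1$ and $0<\lambda\le1/2$. Put $\theta=4^{a-1}\lambda^2$ and $\Phi(z)=\max(0,1-z^a)$. Suppose that finitely many pairs $x_f\ge0$, $\delta_f>0$ satisfy*

$$\frac1T\sum_{f:\ \delta_f<w}(x_f+w-\delta_f)\le w\qquad\text{for all }w>0.\tag{4}$$

*Then, for every $y>0$,*

$$\frac1T\sum_f\Phi\left(\frac{x_f+\delta_f}{(1+\lambda)y}\right)\le\theta+\frac{1-\theta}T\sum_f\Phi\left(\frac{x_f}y\right).$$

*Proof.* Condition (4) is invariant under scaling, so take $y=1$. Note that $\theta\le\lambda/(1+\lambda)$.

Let $\varphi(w)=aw^{a-1}\lambda^{-a}$ for $0<w<\lambda$, and $\varphi(w)=0$ for $w\ge\lambda$. This function is non-increasing and right-continuous, so $\varphi(w)=\nu((w,\infty))$ for a positive measure $\nu$. We have

$$\int_{w>\delta}(w-\delta)\,d\nu=\int_\delta^\infty\varphi=\Phi(\delta/\lambda),\qquad\int w\,d\nu=1.$$

Integrating (4) against $\nu$ gives

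$$\frac1T\sum_f\big[x_f\varphi(\delta_f)+\Phi(\delta_f/\lambda)\big]\le1.$$

It therefore suffices to prove, for all $x\ge0$ and $\delta>0$, that

$$\Phi\left(\frac{x+\delta}{1+\lambda}\right)\le(1-\theta)\Phi(x)+\theta\big[x\varphi(\delta)+\Phi(\delta/\lambda)\big].\tag{5}$$

*Case $\delta\ge\lambda$.* By concavity, $\left(\frac{x+\lambda}{1+\lambda}\right)^a\ge\frac{x^a+\lambda}{1+\lambda}$. The left side of (5) is thus at most $\Phi(x)/(1+\lambda)\le(1-\theta)\Phi(x)$.

*Case $\delta<\lambda$.* Put $z=\delta/\lambda$. The right side of (5) is non-negative and $\Phi(x)\ge1-x^a$, so it suffices to show that

$$\left(\frac{x+\lambda z}{1+\lambda}\right)^a\ge(1-\theta)x^a+\theta z^a-\frac{\theta a}\lambda\,xz^{a-1}.\tag{6}$$

If $z\ge x$, concavity bounds the left side below by $\frac{x^a+\lambda z^a}{1+\lambda}\ge(1-\theta)x^a+\theta z^a$.

If $z<x$, put $t=z/x$ and divide (6) by $x^a$. The left side becomes

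$$\left(\frac{1+\lambda t}{1+\lambda}\right)^a\ge(1+\lambda(1-t))^{-a}\ge1-a\lambda(1-t).$$

The right side becomes at most $1-\theta a\,t^{a-1}/\lambda$. The required comparison follows from

$$\lambda^2(1-t)\,t^{1-a}\le\lambda^2\big(t(1-t)\big)^{1-a}\le\theta.\qquad∎$$

### A.3 Growth over H stages

For $y>0$, let

$$S_i(y)=1-\frac mT\operatorname{avg}_f\Phi\big(J_i(f)/y\big),$$

where the average is over all flows.

By Lemma 2, condition (4) holds at every port with $\delta_f=d_f+E$. The ports of a stage partition the flows into sets of size $m$. Average Lemma 3 over these ports, and use $\Phi(z)\le\Phi(z+z')+(z')^a$ for $z'\ge0$. This gives

$$S_i\big((1+\lambda)y\big)\ge(1-\theta)\,S_{i-1}(y)-(E/y)^a.\tag{7}$$

Let $0<\varepsilon<1$. At a stage-1 port, (3) shows that at most $\varepsilon T+E$ flows have $J_1(f)\le\varepsilon T$. Hence $S_1(\varepsilon T)\ge1-\varepsilon-E/T$. Put $Y=\varepsilon(1+\lambda)^{H-1}$. Iterating (7) gives

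$$S_H(YT)\ge(1-\theta)^{H-1}-\varepsilon-\frac ET-H\left(\frac E{\varepsilon T}\right)^a.\tag{8}$$

On the other hand, $J_H(f)\le MT$ for every flow, so

$$S_H(YT)\le1-u+\frac1T+(M/Y)^a.\tag{9}$$

Choose $a=\varepsilon=H^{-1/4}$. Define $\theta$ by $(1-\theta)^{H-1}=1-u+4\varepsilon$, and put $\lambda=2^{1-a}\sqrt\theta$. For large $H$ these choices are admissible, and

$$\theta=\frac\Lambda H\,(1+O(\varepsilon)),\qquad\lambda=2\sqrt{\frac\Lambda H}\,(1+O(\varepsilon)).$$

Take $M=\lfloor\varepsilon^{1/a}Y\rfloor$. Then $\ln M=2\sqrt{\Lambda H}-O(H^{1/4}\ln H)$ and $(M/Y)^a\le\varepsilon$.

As $T\to\infty$, the right side of (8) tends to $1-u+3\varepsilon$, while that of (9) tends to at most $1-u+\varepsilon$. This is a contradiction once $T$ exceeds a threshold that depends only on $H$, $u$ and $K$. Taking also $T\ge1/\eta$ proves Theorem 1. ∎

## Appendix B. Proof of Theorem 2

### B.1 Choosing the groups

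The following lemma is the rounding argument of Beck and Fiala [19].

**Lemma 4 (Rounding).** *In an $(H,u,\eta)$-network, suppose that the group of a flow determines its queue at every hop. Given a probability distribution on groups for each flow, there is a choice of groups under which the rate of every queue exceeds its expectation by at most $2H\eta$.*

*Proof.* Let $z_{f,g}$ be the probabilities. Each queue rate is a linear form in them. Each variable appears in at most $H$ forms, with coefficient at most $\eta$.

Suppose that $n>0$ variables lie strictly between 0 and 1. At most $n/2$ flows have such variables, and fewer than $n/2$ forms contain more than $2H$ of them. We can therefore move these variables in a non-zero direction that preserves those forms and every sum $\sum_g z_{f,g}$. Move until one variable reaches 0 or 1, and repeat.

A form changes only once it contains at most $2H$ fractional variables. Its total change is thus at most $2H\eta$. ∎

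Put $\kappa=\Lambda/G<1$ and $\kappa_0=1-e^{-\kappa}$. Give group $g\in\{0,\dots,G-1\}$ the probability

$$\pi_g=\kappa_0(1-\kappa_0)^g/u,$$

and set $\pi_g=0$ for other integers $g$. These probabilities sum to 1 because $(1-\kappa_0)^G=1-u$. For every integer $k$,

$$\pi_k+\kappa_0\sum_{g<k}\pi_g\le\kappa_0/u.$$

Fix a port and a class $c$. For a flow that crosses the port at its hop $j$, take $k=c-\lfloor j/h\rfloor$ and multiply by $r_f$. Summing over flows shows that $\rho_c+\kappa_0\sum_{k<c}\rho_k$ has expectation at most $\kappa_0$.

Lemma 4 then gives groups with $\rho_c\le\kappa_0R_c+4GH\eta$ everywhere. Since $R_c\ge1-u$ and $\kappa-\kappa_0\ge\kappa^2/3$, the bound on $\eta$ yields

$$\rho_c\le\kappa R_c\qquad\text{at every port and for every class.}\tag{10}$$

### B.2 Per-hop bounds

Define

$$D_c=\frac{T(1-\gamma)^{-c}}{\kappa(1-u)},\qquad A_c=\frac{hD_c}\gamma\ \ge\ h\sum_{k\le c}D_k.$$

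By (10), $R_{k+1}\ge(1-\kappa)R_k$. Hence $\rho_k\le\kappa(1-\kappa)^{k-c}R_c$ for $k\le c$. Since $\gamma(\gamma-\kappa)\ge\kappa h$,

$$\sum_{k\le c}\rho_kA_k\le R_cD_c\,\frac{\kappa h}\gamma\sum_{n\ge0}\left(\frac{1-\gamma}{1-\kappa}\right)^n=R_cD_c\,\frac{\kappa h(1-\kappa)}{\gamma(\gamma-\kappa)}\le(1-\kappa)R_cD_c.$$

We also have $\kappa R_cD_c\ge T$ and $\eta+u\le1$. Therefore

$$R_cD_c\ge\eta T+\sum_{k\le c}\rho_k(T+A_k).\tag{11}$$

We claim that no frame stays longer than $D_c$ at a port where it has class $c$. Otherwise, consider a violating frame, with arrival time $t$, for which $t+D_c$ is smallest. Such a frame exists because only finitely many frames are emitted before any given time.

Every frame that reaches this port by time $t+D_c$ met its bounds at all earlier hops. Along a route, the class index never decreases, and each class is used for at most $h$ hops. So a frame arriving in class $k$ has age at most $A_k$.

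By (1), class $k$ has arrival curve $\rho_k(T+A_k+\tau)$ up to time $t+D_c$. Frame sizes are at most $\eta T$. Lemma 1 and (11) now contradict the violation.

The end-to-end delay is therefore at most $A_{2G-2}$. Since $\kappa h\le\gamma^2<\gamma$, we have $h/\gamma\le1/\kappa$, and so

$$A_{2G-2}\le\frac{T(1-\gamma)^{-2G}}{\kappa^2(1-u)}.\qquad∎$$

## Appendix C. Proof of Theorem 3

We may assume that $M$ is a positive integer. We keep the unit frames, the BAG $T$, and the constants $m,\Delta_i,E$ of Appendix A. Take $T$ large in terms of $H,u,K,M,\eta$, and put $n_0=HMT$.

### C.1 The network

Take $N$ ports, where $N$ is a large multiple of $2H$, and let $F=mN/(2H)$.

A *labelling* $L$ gives each of the $KN$ queues a value in $\{0,\dots,MT\}$. Given a route and a choice of queues $Q_1,\dots,Q_H$ along it, an *inversion* is a pair $j'<j$ with $L(Q_{j'})\ge L(Q_j)$. A route is *tangled* for $L$ if all $K^H$ choices have more than $H^2/(20K)$ inversions.

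**Lemma 5 (Sparse network with tangled routes).** *For large $T$, and then large $N$, there is an $(H,u,1/T)$-network on $N$ ports with the following properties. Its flow–port incidence graph has no cycle of length at most $4n_0+4$. For every labelling, at least $F/2$ routes are tangled.*

*Proof.* Draw $F$ independent routes, each a sequence of $H$ independent uniform ports. Fix $L$ and let $I=\lfloor H^2/(20K)\rfloor$.

If the classes are also drawn uniformly, the labels along a route are independent and identically distributed. Breaking ties at random gives a uniform permutation, whose inversions are also inversions in our sense. Counting inversion tables shows that at most $\binom{I+H}H$ permutations have at most $I$ inversions. A route therefore fails to be tangled with probability at most

$$\frac{K^H}{H!}\binom{I+H}H\le\left(\frac{e^2K(I+H)}{H^2}\right)^H\le\left(\frac{e^2}{10}\right)^H\le\frac1{10},$$

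where we used $H\ge256K^2\ge20K$.

By Hoeffding's inequality, more than $F/4$ routes fail with probability at most $e^{-F/25}$. There are $(MT+1)^{KN}$ labellings. For large $T$, a union bound shows that, with probability tending to 1 as $N\to\infty$, every labelling has at least $3F/4$ tangled routes.

We now use the deletion method of Erdős [20]. Delete every route that repeats a port, lies on a cycle of length at most $4n_0+4$, or crosses a port with more than $m$ flows. The first two causes remove an expected number of routes that stays bounded as $N\to\infty$. A port has at most $m/2$ flows on average, so by Chernoff's bound the third removes at most $FHe^{-m/6}$ routes in expectation.

The expected total is at most $F/8$ for large $T$ and $N$. Hence, with probability at least $1/2$, at most $F/4$ routes are deleted. ∎

### C.2 Building the delays

Suppose that a non-blocking $K$-class design on this network has worst-case delay at most $MT$. Let $Q_j(f)$ be the queue of $f$ at its $j$-th port, and write $(f,j)\in Q$ when $Q_j(f)=Q$. Define $L^0=0$ and

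$$x^n(f,j)=\sum_{j'<j}L^n(Q_{j'}(f)),$$

$$L^{n+1}(Q)=\max\Big(0,\ \sum_{(g,j)\in Q}\big(1+\lfloor x^n(g,j)/T\rfloor\big)-E\Big).$$

These are integers, and they are non-decreasing in $n$. Define dams as in Definition 3, with the $j$-th port of the flow in place of stage $j$.

**Claim.** *For $n\le n_0$, every flow $f$ has a dam of depth at least $x^n(f,j+1)$ at its $j$-th port. Its scenario uses one queue per port. The other emitting flows are within distance $2n$ of $f$ in the incidence graph, and are reached through the first $j$ ports of $f$.*

In such a scenario every port acts as a single FIFO queue, whatever the scheduler. The Claim at level $n$ implies that all $x^n$ and $L^n$ are at most $MT$.

We prove it by induction on $n$, and then on $j$. For $n=0$ or $j=0$, let $f$ emit alone. For level $n+1$ and $j\ge1$, let $Q=Q_j(f)$ and combine the following scenarios.

- For each other flow $g$ of $Q$, with $(g,j_g)\in Q$, release at time 0 its level-$n$ dam at hop $j_g-1$, and stop it at time $\Delta_H$. By (S), at least $1+\lfloor x^n(g,j_g)/T\rfloor$ of its frames reach $Q$, all within $[0,2\Delta_H]$. These flows are the blockers.
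- Release the level-$(n+1)$ dam of $f$ at hop $j-1$ at time $t=2\Delta_H+1$.

The ball of radius $2n_0+1$ around $f$ is a tree, so these scenarios share no port other than that of $Q$. Simultaneous arrivals occur only among blockers. Their order does not affect the time $\tau$ at which the last blocker frame leaves, and blockers meet no other emitting flow afterwards. The departure times that we use are thus independent of the scheduler and shift with the emissions. Set $\tau=0$ if there is no blocker.

No frame of $f$ leaves before $\max(\tau,t)$, and from then on $f$ is alone at the port. By (F), $f$ has a dam at its $j$-th port whose depth is larger by $\lfloor\max(0,\tau-t)\rfloor$.

Now $\tau$ is at least the number of blocker frames. The term of $f$ itself in the definition of $L^{n+1}(Q)$ is at most $M+1$, and $E\ge t+M+1$. So the depth grows by at least $L^{n+1}(Q)$, which proves the Claim.

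### C.3 Counting inversions

During the $n_0=HMT$ steps, each label increases at most $MT$ times. So for some $n<n_0$, the labellings $L^n$ and $L^{n+1}$ differ on at most $KN/H$ queues.

Let $L=L^n$, and let $I(Q)$ be the number of inversions, over all flows, whose later hop is in $Q$. If the label of $Q$ is unchanged, the recursion gives

$$L(Q)+E\ge\max\big(|Q|,\ I(Q)L(Q)/T\big),$$

where $|Q|$ is the number of flows in $Q$. There are three cases.

- If the label is unchanged and $L(Q)\ge E$, then $I(Q)\le2T$.
- If it is unchanged and $L(Q)<E$, then $|Q|<2E$, so $I(Q)\le2EH\le2T$.
- If it changes, then $I(Q)\le mH\le TH$.

The total number of inversions is therefore at most $3TKN$. By Lemma 5, it is at least

$$\frac F2\cdot\frac{H^2}{20K}=\frac{mNH}{80K}.$$

Hence $K^2\ge\frac mT\cdot\frac H{240}$. For large $T$ this exceeds $uH/256$, a contradiction. ∎
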